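\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\NN}{\mathsf{NN}}
\newcommand{\SN}{\mathsf{S}}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\p}{\mathsf p}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}_\pi}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\hh}{\widehat h_n}
\newcommand{\hc}{\widehat c_n}
\newcommand{\hp}{\widehat\varphi_n}
\DeclareMathOperator*{\argmin}{argmin}

\title{Spurious limits of neural control variates in MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein control variates built from ReLU networks are biased, and the standard remedy is a twice differentiable activation such as the rectified cubic unit. We ask whether this remedy survives minimisation of the empirical variance. It does not, even with far fewer parameters than sample points. For deep networks with weights in $[-1,1]$ and almost every strongly log-concave target of a given smoothness, the true variance of every minimiser tends to infinity with the sample size. For shallow networks and the Gaussian target on the line, we find the value that the procedure returns. It is $\pi(f)$ if the weight norm is $o(n^2/\log^2n)$. Just above this threshold it is the Laplace approximation $f(0)+f''(0)/2$. Above a second threshold it minimises an explicit functional of the Taylor polynomials of $f$.
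\end{abstract}

\noindent\emph{Keywords:} variance reduction, MCMC, control variates, Stein operator, neural networks, free-knot splines.

\section{Introduction}

A Markov chain Monte Carlo estimate $\pi_n(f)=n^{-1}\sum_{k=0}^{n-1}f(X_k)$ of an expectation $\pi(f)$ can be improved by subtracting from $f$ a function of mean zero. When $\pi\propto e^{-U}$ on $\R^d$, integration by parts supplies many such functions \cite{AC,MSI,OGC}, namely the Stein control variates
\begin{equation}\label{eq:stein}
g_\varphi=\Delta\varphi-\langle\nabla U,\nabla\varphi\rangle .
\end{equation}
Empirical spectral variance minimisation (ESVM) \cite{ESVM} selects $\varphi$ by minimising an estimate $V_n(f-g_\varphi)$ of the asymptotic variance.

Belomestny, Goldman, Naumov and Samsonov \cite{BGNS} let $\varphi$ range over sparse deep networks. For $f$ and $\nabla U$ of smoothness $\beta+1$ they bound the resulting asymptotic variance by $n^{-\beta/(2\beta+d)}$, up to logarithms. They take two precautions. The first is to use the rectified cubic unit (ReCU) $\sigma(t)=(t\vee0)^3$, so that the Stein identity holds. With ReLU their experiments show a visible bias. The second is to intersect the class of networks with a H\"older ball. This constraint is hard to enforce in training, and their experiments use one hidden layer with weight decay instead. Is the first precaution enough? If it is not, what does the procedure converge to?

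The reason for doubt is the identity
\begin{equation}\label{eq:relu}
\frac{\sigma(t+\delta)-2\sigma(t)+\sigma(t-\delta)}{6\delta^2}=t\vee0,\qquad |t|\ge\delta .
\end{equation}
A ReCU network can hide a kink between two sample points. The equality $\pi(g_\varphi)=0$ then holds only because of a spike that the chain has not visited. So bad networks exist. Our main contribution is to show that the minimisers are forced to be of this kind, and to compute their limits.

\begin{itemize}
\item Theorem~\ref{th:exact} is a simple example. For the Gaussian target and $f=|x_1|^3$, in any dimension and at any depth, every minimiser reports the value $0$ with empirical variance $0$.
\item Theorem~\ref{th:deep} shows that failure is typical, and that bounded weights do not prevent it. For networks of the size used in \cite{BGNS}, without the H\"older ball, the true variance of every minimiser \emph{grows} at least like $n^{2\beta/(2\beta+d)}$, up to logarithms, for almost every target.
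\item Theorem~\ref{th:phase} treats one hidden layer, the Gaussian target on $\R$ and all smooth $f$ of polynomial growth. It gives the limit of the reported value in three regimes of the weight norm, and the exact order of the two thresholds between them.
\end{itemize}

The closest earlier works are \cite{Wan} and \cite{DBB}. Wan et al.\ \cite{Wan} observed that unregularised neural control variates can be biased. They explained this by pointwise interpolation of a small sample and proposed a penalty, which is also used in \cite{Si}. Our networks may have arbitrarily few parameters per sample point. For physics-informed networks, Doum\`eche, Biau and Boyer \cite{DBB} construct minimising sequences whose true risk diverges, and prove that a slowly vanishing ridge penalty restores consistency. The idea of hiding transitions between collocation points is already in their examples. These examples rely on locally constant functions solving a homogeneous equation, whereas our equation is inhomogeneous. Langer \cite{Langer} shows that collocation losses can have many minimisers, some of them far from the solution. These results exhibit \emph{some} bad minimiser. Ours concern \emph{all} minimisers, and we know of no earlier result that identifies a spurious limit. Coalescing units also make classes of networks non-closed \cite{PRV}. In the PDE examples of \cite{Zuazua} this sends the parameters to infinity, but the solution still converges.

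Sections~\ref{sec:not}--\ref{sec:ass} fix the notation, the algorithm and the assumptions. The theorems are stated in Section~\ref{sec:main}, illustrated in Section~\ref{sec:ex}, discussed in Section~\ref{sec:concl} and proved in Section~\ref{sec:proofs}. The appendices contain the approximation results.

\section{Notations and definitions}\label{sec:not}

We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ with $C$ independent of $n$. Constants $C$ and exponents $D$ may change between occurrences. The abbreviation w.h.p.\ means with probability tending to one as $n\to\infty$. The symbol $\pi_n$ also denotes the empirical measure of $X_0,\dots,X_{n-1}$.

\paragraph{Deep networks.} A network with $L\ge1$ hidden layers and architecture $\A=(d,p_1,\dots,p_L,1)$ is a function
\[
\varphi(x)=W_Lz_L,\qquad z_0=x,\qquad z_i=\sigma(W_{i-1}z_{i-1}-v_i)\in\R^{p_i},
\]
where $\sigma$ acts coordinatewise. Its parameters are the entries of the $W_i$ and $v_i$. The class $\NN(\A)$ consists of all networks with architecture $\A$. The class $\NN(L,q)$ consists of the networks with $L$ hidden layers and at most $q$ non-zero parameters, all in $[-1,1]$. Since $t^3=\sigma(t)-\sigma(-t)$, the identity
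\begin{equation}\label{eq:id}
\mu^2t=\{(t+\mu)^3-2t^3+(t-\mu)^3\}/6
\end{equation}
with $\mu=1$ copies a number through a layer, using six units and parameters in $[-1,1]$.

\paragraph{Shallow networks.} For $d=1$ and $B\in(0,\infty]$ put
\[
\SN(q,B)=\Bigl\{\sum_{i=1}^qa_i\,\sigma\bigl(\epsilon_i(x-t_i)\bigr):\ \epsilon_i=\pm1,\ t_i\in\R,\ \sum_i|a_i|\le B\Bigr\}.
\]
We call the $t_i$ knots. By homogeneity, $\SN(q,\infty)$ contains every network with one hidden layer of width $q$, up to an additive constant.

\section{ESVM algorithm and control variates}

Put $h_\varphi=f-g_\varphi$. A network is twice continuously differentiable and its derivatives grow polynomially. Hence $\pi(h_\varphi)=\pi(f)$ \emph{exactly}, for every network and every target considered below. As in the experiments of \cite{BGNS}, we use the triangular lag window:
\[
V_n(h)=\frac1n\sum_{k,l=0}^{n-1}\Bigl(1-\frac{|k-l|}{b_n}\Bigr)_+\{h(X_k)-\pi_n(h)\}\{h(X_l)-\pi_n(h)\}.
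\]
The truncation point $b_n\in\{1,\dots,n\}$ is arbitrary, and $b_n=1$ gives the empirical variance. Given a class $\Phi_n$, the algorithm computes
\begin{equation}\label{eq:esvm}
\hp\in\argmin_{\varphi\in\Phi_n}V_n(h_\varphi),\qquad \hh=h_{\hp},\qquad \hc=\pi_n(\hh).
\end{equation}
One then reports either $\hc$ or the average of $\hh$ along an independent test chain. The asymptotic variance of the latter is denoted by $V_\infty(\hh)$.

\section{Assumptions}\label{sec:ass}

The chain starts at a fixed point $x_0$ and has a kernel $\mathsf P$ with invariant law $\pi$.

\medskip\noindent\textbf{(GE)} There are $W\ge1$ with $\pi(W)<\infty$, $\varsigma>0$ and $\rho\in(0,1)$ such that $|\mathsf P^ku(x)-\pi(u)|\le\varsigma W(x)\rho^k$ for all $x$, all $k$ and all $|u|\le W$.

\medskip
If $\mathsf P$ is also reversible, its norm on the centred functions of $L^2(\pi)$ is less than one \cite[Theorem~2.1]{RR}. Then $V_\infty(h)\gtrsim\Var(h)$, so our lower bounds on $\Var$ apply to $V_\infty$.

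To speak of almost every target, we add a small random perturbation to an arbitrary potential, as in the notion of prevalence \cite{HSY}. Let $Q=(0,1)^d$ and $s>1$. Let $\chi\in C_c^\infty((-1,2)^d)$ equal $1$ on $Q$, and put
\[
\Xi(x)=\sum_{j\ge1}2^{-j(s+1)}\sum_{k\in\{0,\dots,2^j-1\}^d}\langle\xi_{jk},2^jx-k\rangle\,\chi(2^jx-k),
\]
where the $\xi_{jk}$ are independent and uniform on $[-1,1]^d$. The function $\Xi$ has compact support, and each of its H\"older norms of order less than $s+1$ is bounded uniformly in $\xi$.

\medskip\noindent\textbf{(UF)} The potential is $U=U_0+\lambda\Xi$. Here $U_0\in C^2$ is strongly convex, $\nabla U_0$ grows at most polynomially, and $\lambda>0$ is small enough for $U$ to be strongly convex for every $\xi$. The function $f$ is a fixed network with $L_f$ hidden layers, and it is not constant on $Q$.

\medskip
Non-constant polynomials are admissible integrands. So are the functions $\sigma\circ\dots\circ\sigma(1-\|x\|^2)$, which are bounded and as smooth as we wish. If $(U_0,f)$ satisfies assumption (AUF) of \cite{BGNS} with $\beta+1<s$, then so does $(U,f)$.

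\section{Limits of the ESVM procedure}\label{sec:main}

We begin with an example in which the outcome can be found exactly.

\begin{Th}\label{th:exact}
Let $\pi=\mathcal N(0,I_d)$ and $f(x)=|x_1|^3$, and assume \textup{(GE)}. Let $\Phi_n=\NN(\A_n)$, where all hidden layers have width at least $6$ and the number of parameters is $o(n/\log n)$. Then the minimum in \eqref{eq:esvm} is attained, and w.h.p.\ every minimiser satisfies
\[
\hh(X_0)=\dots=\hh(X_{n-1})=0,
\]
although $\pi(f)\approx1.596$. If the architecture is fixed, then w.h.p.\ every minimiser also satisfies $\pi(\hh\ne0)\lesssim\log^2n/n$ and $\Var(\hh)\gtrsim n/\log^2n$.
\end{Th}

For a fixed architecture, a stationary test chain of length $o(n/\log^2n)$ therefore confirms the value $0$ w.h.p., with a confidence interval of length zero. The test average is still unbiased, but its mean is carried by rare spikes.

The next theorem needs neither a special target nor large weights.

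\begin{Th}\label{th:deep}
Assume \textup{(UF)}. Let $a\in(0,1)$ and $n^a\le q_n=o(n/\log^2n)$. Fix integers $\ell$ and $L$ with
\[
\ell\ge L_f,\qquad \ell>2s/d+3/a,\qquad L\ge\ell+5+\lceil\log_3(1/a)\rceil,
\]
and let $\Phi_n=\NN(L,q_n)$. For almost every $\xi$, the following holds for every kernel satisfying \textup{(GE)} and every $\eps>0$. W.h.p.\ every minimiser in \eqref{eq:esvm} satisfies
\[
V_n(\hh)\le n^{-2},\qquad \Leb\{x\in Q:\|\nabla\hp(x)\|>\eps\}\le\eps,\qquad \Var(\hh)\gtrsim\frac{n}{q_n\log^2n}.
\]
\end{Th}

The target enters \eqref{eq:stein} only through $\langle\nabla U,\nabla\varphi\rangle$. So the second statement says that on $Q$ the trained control variate ignores the target.

In \cite{BGNS} one has $q_n=n^{d/(2\beta+d)}$ up to logarithms, and the third statement then gives the growth $n^{2\beta/(2\beta+d)}$ announced above. For $s$ close to $\beta+1$ and $L_f\le8\beta+6$, every depth $L\ge8\beta+11+\lceil\log_3(2\beta+1)\rceil$ is covered. This includes the depth allowed in \cite{BGNS}. There is no conflict with the theorem proved there, since it imposes the H\"older ball (and uses a cut-off and a flat-top window).

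We now turn to the value of the limit. Let $\pi=\mathcal N(0,1)$, with density $\p$. Let $T_x$ be the cubic Taylor polynomial of $f$ at $x$, and define
\begin{equation}\label{eq:J}
m(x)=\pi(T_x),\qquad w(x)=x^3+3x,\qquad \kappa_c(x)=\frac{c-m(x)}{w(x)},\qquad J(c)=\int_\R|\kappa_c|^{2/7}\p^{1/7}\,dx .
\end{equation}
Note that $m(0)=f(0)+f''(0)/2$ is the second-order Laplace, or delta-method, approximation of $\pi(f)$.

\begin{Th}\label{th:phase}
Let the $X_k$ be independent with law $\mathcal N(0,1)$, and let $b_n=1$. Let $f\in C^4(\R)$, with $f^{(4)}$ of at most polynomial growth. Let $q_n\to\infty$, $q_n\le\sqrt n$ and $q_n\le B_n\le\infty$. Suppose that $\hp$ minimises $V_n(h_\varphi)$ over $\SN(q_n,B_n)$ to within $q_n^{-7}$. Put
\[
M_n=B_n(\log n/n)^2 .
\]
Then the following limits hold in probability.
\begin{enumerate}
\item[\textup{(a)}] If $M_n\to0$, then $\hc\to\pi(f)$.
\item[\textup{(b)}] If $M_n\to\infty$ and $M_n/q_n^{2/5}\to0$, then $\hc\to f(0)+f''(0)/2$.
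\item[\textup{(c)}] If $M_n/q_n^{2/5}\to\infty$, then $\operatorname{dist}(\hc,\argmin J)\to0$.
\end{enumerate}
In all cases $\pi(|\hh-\hc|>\eps)\to0$ in probability for every $\eps>0$. If $\pi(f)$ is not the limit in \textup{(b)}, or is not a minimiser of $J$ in \textup{(c)}, then $\Var(\hh)\gtrsim n/(q_n\log n)$ w.h.p.\ in that regime.
\end{Th}

The mechanism is as follows. Ordinary spline approximation of the Poisson equation gives a variance of order $q_n^{-4}$. Hidden kinks decouple the polynomial pieces and reduce the empirical variance to order $q_n^{-6}$. After that, the constant $\hc$ is no longer tied to $\pi(f)$, and the minimiser chooses it to make the local fits as good as possible. By \eqref{eq:relu}, a kink in a gap of length $\delta$ costs $\delta^{-2}$ in weight norm. The largest gaps have length of order $\log n/n$, which explains the first threshold.

\section{Examples}\label{sec:ex}

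For $f(x)=\cos x$ the limit is $e^{-1/2}\approx0.607$ in regime (a) and $1/2$ in regime (b).

For $f(x)=x^4$ the last two regimes merge:
\[
\hc\to3\quad\text{if }M_n\to0,\qquad\qquad \hc\to0\quad\text{if }M_n\to\infty .
\]
Indeed, $m(x)=-x^4-6x^2$. Propositions~\ref{prop:upper} and~\ref{prop:lower} give $J(\hc)\le J(0)+o_P(1)$ whenever $M_n\to\infty$, as in Step~5 of Section~\ref{sec:pf3}. It remains to check that $0$ is the only minimiser of $J$.

For $c>0$ we have $|\kappa_c|>|\kappa_0|$. For $c<0$ the odd function $\kappa_c$ increases from $-\infty$ to $\infty$ on $(0,\infty)$. Thus for $t>0$ the set $\{x>0:|\kappa_c|\le t\}$ is an interval $[x_-,x_+]$ with $x_->0$. Both $x_+$ and $-x_-$ solve $x^4+6x^2+c=t\,w(x)$. Subtract the two equations and put $y=x_+-x_-$, $z=x_+x_-$. This gives
\[
t=y\,\frac{y^2+6+2z}{y^2+3+z}\ge y\,\frac{y^2+6}{y^2+3}=\kappa_0(y).
\]
So $[x_-,x_+]$ is no longer than the interval $\{x>0:\kappa_0\le t\}$, which starts at $0$. It therefore has strictly smaller measure under $\p^{1/7}dx$. Integrating over the levels $t$ gives $J(c)>J(0)$.

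\section{Conclusion}\label{sec:concl}

A smooth activation makes each neural control variate unbiased, but it does not make the training procedure consistent. In the shallow setting of Theorem~\ref{th:phase}, the reported value is correct for all weight norms $o(n^2/\log^2n)$. This is a wide range, in line with the good results obtained with weight decay in \cite{BGNS}. For deep ReCU networks even weights in $[-1,1]$ are not enough, so a further constraint such as the H\"older ball is needed.

Our results concern global minimisers and make no claim about the iterates of a gradient method. They do not cover flat-top windows, for which $V_n$ is indefinite. We have identified the limit for general $f$ only in the one-dimensional Gaussian case.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:exact}}

\paragraph{Step 1.} We show that the minimum is zero. The cubic $P(t)=-t^3/3-2t$ satisfies $P''-tP'=t^3$. Choose $\delta>0$ so that no sample point has its first coordinate in $(0,\delta)$, and take distinct $t_1,t_2,t_3\in(0,\delta)$. The polynomials $(t-t_i)^2$ span the quadratics. Hence some combination $\psi$ of the six units $\sigma(\pm(t-t_i))$ has $\psi'=P'$ on $[\delta,\infty)$ and $\psi'=-P'$ on $(-\infty,0]$. By \eqref{eq:id}, $\varphi(x)=\psi(x_1)$ belongs to $\Phi_n$, and $h_\varphi$ vanishes on the sample. By Lemma~\ref{lem:window}, every minimiser $\hh$ is constant on the sample.

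\paragraph{Step 2.} We identify the constant by a dimension count of the kind used in \cite{Sontag}. See \cite[Chapters~2 and~9]{BCR} for the facts on semi-algebraic sets. Let $\theta\in\R^N$ be the parameters of the network, and put $Z_{\theta,c}=\{x:h_{\varphi_\theta}(x)=c\}$. These sets form a semi-algebraic family. The set $\Theta$ of pairs $(\theta,c)$ for which $Z_{\theta,c}$ has empty interior is also semi-algebraic. Take $n'\asymp n/\log n$ from Lemma~\ref{lem:chain}. For large $n$, the set
\[
\{(\theta,c,y_1,\dots,y_{n'}):(\theta,c)\in\Theta,\ y_1,\dots,y_{n'}\in Z_{\theta,c}\}
\]
has dimension at most $N+1+n'(d-1)<n'd$. Its projection to $\R^{n'd}$ is therefore Lebesgue null. By Lemma~\ref{lem:chain}, w.h.p.\ every $Z_{\theta,c}$ that contains the sample contains a ball.

Shrink this ball layer by layer, until $\varphi_\theta$ equals a polynomial $F$ on it and $x_1$ has constant sign. Then $\pm x_1^3-g_F=c$ on the ball, and hence on $\R^d$. Integrating against $\pi$ gives $c=0$.

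\paragraph{Step 3.} For a fixed architecture, the sets $\{h_{\varphi_\theta}\ne0\}$ form a fixed semi-algebraic family, so they have finite VC dimension. By the $\eps$-net theorem \cite{BEHW}, w.h.p.\ every such set that misses $n'$ independent draws from $\pi$ has measure $O(\log n'/n')$. With Lemma~\ref{lem:chain} this bounds $\pi(\hh\ne0)$. The variance bound follows from $\pi(f)^2=\pi(\hh)^2\le\pi(\hh^2)\,\pi(\hh\neq0)$. \qed

\subsection{Proof of Theorem~\ref{th:deep}}

Write $q=q_n$, and let $\mathsf B_n$ be the centred ball of radius $\log n$. By Lemma~\ref{lem:chain} it contains the sample w.h.p. Fix $\alpha$ with $s/d<\alpha<\ell/2-3/(2a)$, and put $\eta=q^{-\alpha}$.

\paragraph{Step 1.} We show that $\hh$ is nearly constant on the sample. Proposition~\ref{prop:fake} and Lemma~\ref{lem:window} give $V_n(\hh)\le nq^{-\ell}\log^Cn\le n^{-2}$ for large $n$. Using Lemma~\ref{lem:window} again,
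\begin{equation}\label{eq:flat}
\max_k|\hh(X_k)-\hc|\le3n^{3/2}q^{-\ell/2}\log^Cn\le\eta .
\end{equation}

\paragraph{Step 2.} We discretise the class. A network in $\NN(L,q)$ can be written with hidden layers of width $q$, so there are at most $(Cq^2)^q$ sparsity patterns. The functions $\sigma,\sigma',\sigma''$ are locally Lipschitz with polynomial growth. By induction over the layers, each unit and its first two derivatives in $x$ are bounded by $n^C$ on $\mathsf B_n$, and are $n^C$-Lipschitz in the parameters there. In particular $|\hc|\le n^C$.

Rounding the parameters and the constant gives a set $\mathcal N_n$ of pairs $(\varphi,c)$ with $\log|\mathcal N_n|\lesssim q\log n$. It depends neither on $\xi$ nor on the sample. For every minimiser it contains a pair with
\begin{equation}\label{eq:net}
|(\hh-\hc)-(h_\varphi-c)|\le\eta\quad\text{and}\quad\|\nabla\hp-\nabla\varphi\|\le\eta\quad\text{on }\mathsf B_n .
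\end{equation}

Put $\eps_n=Cq\log^2n/n$ with $C$ large. A fixed set of measure at least $\eps_n$ misses $n'$ independent draws with probability at most $e^{-n'\eps_n}$. By a union bound over $\mathcal N_n$ and Lemma~\ref{lem:chain}, w.h.p.\ each set $\{|h_\varphi-c|>2\eta\}$ that misses the sample has measure at most $\eps_n$. By \eqref{eq:flat}, this applies to the pair in \eqref{eq:net}. Since $\pi(\mathsf B_n^c)\le\eps_n$ for large $n$, we obtain
\begin{equation}\label{eq:small}
\pi(|h_\varphi-c|>2\eta)\le\eps_n,\qquad \pi(|\hh-\hc|>3\eta)\le2\eps_n .
\end{equation}

\paragraph{Step 3.} We claim that, for almost every $\xi$, every $\eps>0$ and all large $n$, each $(\varphi,c)\in\mathcal N_n$ satisfies
\begin{equation}\label{eq:incompr}
\Leb\{x\in Q:\ \|\nabla\varphi(x)\|\ge\eps,\ |h_\varphi(x)-c|\le2\eta\}\le\eps .
\end{equation}
Fix the pair and $\eps$. Choose $j$ with $2^{jd}\asymp q\log^2n$, so that $\eta2^{js}\to0$. Let $Y_k$ be the fraction of the cube $Q_k=2^{-j}(k+Q)$ occupied by the set in \eqref{eq:incompr}. On $Q_k$, the function $h_\varphi$ equals $\lambda2^{-js}\langle\xi_{jk},\nabla\varphi\rangle$ plus terms that do not involve $\xi_{jk}$. By Fubini's theorem, the conditional mean of $Y_k$ given all the other coefficients is at most $2\sqrt d\,\eta2^{js}/(\lambda\eps)$. For large $n$ this is at most $\eps/2$.

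The variable $Y_k$ does not depend on $\xi_{jk'}$ if $\|k-k'\|_\infty\ge2$. Split the indices into $2^d$ classes according to their residues modulo $2$. Given all coefficients outside a class, the $Y_k$ in that class are independent. By Hoeffding's inequality, \eqref{eq:incompr} fails with probability at most $2^d\exp(-2^{(j-1)d}\eps^2/2)$. This remains summable in $n$ after multiplication by $|\mathcal N_n|$. The Borel--Cantelli lemma, applied for rational $\eps$, proves the claim.

The density of $\pi$ is bounded below on $Q$, and $\eps_n\to0$. Hence \eqref{eq:net}--\eqref{eq:incompr} give the second statement of the theorem.

\paragraph{Step 4.} Let $S=\{|\hh-\hc|>3\eta\}$, $u=\hh-\pi(f)$ and $\Gamma=\{2\eps_n\Var(\hh)\}^{1/2}$. By \eqref{eq:small} and the Cauchy--Schwarz inequality, $\pi(|u|\one_S)\le\Gamma$. Since $\pi(u)=0$, it follows that $|\hc-\pi(f)|\,\pi(S^c)\le\Gamma+3\eta$. Therefore
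\[
\pi(|\hh-\pi(f)|)\le2\Gamma+6\eta .
\]
By Lemma~\ref{lem:stab} and Step~3, the left side exceeds a positive constant w.h.p. Thus $\Var(\hh)\gtrsim1/\eps_n$. \qed

\subsection{Proof of Theorem~\ref{th:phase}}\label{sec:pf3}

Write $q=q_n$, $v=\hp'$, $e=\hh-\hc$ and $V=\pi_n(e^2)=V_n(\hh)$. By Proposition~\ref{prop:upper} and Markov's inequality, $V=O_P(q^{-4})$ in all cases, and $V=O_P(q^{-6})$ if $M_n\to\infty$. Since $g_{\hp}=v'-xv$, we have
\begin{equation}\label{eq:flux}
(\p v)'=\p\,(f-\hc-e).
\end{equation}
Fix $R\ge1$ and work on the event of Lemma~\ref{lem:sample}, with its $\delta\asymp\log n/n$.

\paragraph{Step 1.} We express $v$ through the residual. Put $\D g=g''+xg'+(2+x^2)g$. Direct differentiation gives $\D(v'-xv)=v'''-wv$, and $v'''=0$ between the knots.

Take an interval in $[-R-1,R+1]$ of length $r\in[q^{-2/5},1]$, and divide it into $2q$ equal parts. Their length is at least $n^{-7/10}/2\ge\delta$. At least $q$ parts have no interior knot, and one of these, $I$, has $\pi_n(e^2\one_I)\le V/q$. Let $x$ be its midpoint. On $I$, the cubic $T_x-\hc-g_{\hp}$ differs from $e$ by $O(|I|^4)$. At $x$ it has the same value and first two derivatives as $e$. Lemma~\ref{lem:sample} now gives
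\begin{equation}\label{eq:point}
|w(x)v(x)+\D(f-\hc)(x)|=|\D e(x)|\le CR^2q^2r^{-5/2}\sqrt{V/\p(x)}+o(1),
\end{equation}
where $C$ is absolute.

\paragraph{Step 2.} We bound the mass that can be hidden between sample points. Divide $[-R-1,R+1]$ into intervals $I$ with lengths in $[\delta,2\delta]$. A unit with knot $t_i\in I$ contributes $O(|a_i|\delta)$ to $g_{\hp}$ on $I$. All other units contribute a cubic. So on $I$ the function $e$ is within $O(\delta^4+\delta\sum_{t_i\in I}|a_i|)$ of a cubic. Apply Lemma~\ref{lem:sample} on each $I$, and sum using the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:L1}
\int_{-R-1}^{R+1}|e|\,dx\le C_R\bigl(\sqrt V+\delta^4+M_n\bigr).
\end{equation}
The intervals without knots contribute only $C_R(\sqrt V+\delta^4)$. The others have total length $O(q\delta)=o(1)$. As $R$ is arbitrary, $\pi(|e|>\eps)\to0$ in probability.

\paragraph{Step 3.} Apply \eqref{eq:point} to $[R,R+1]$ and to $[-R-1,-R]$. We get points $x_+$ and $x_-$ with
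\[
|\p(x_\pm)v(x_\pm)|\le\eps_R\bigl(1+|\hc|+q^2\sqrt V\bigr),\qquad \eps_R=CR^De^{-R^2/4}.
\]
Integrate \eqref{eq:flux} from $x_-$ to $x_+$. After enlarging $C$ and $D$, we obtain
\begin{equation}\label{eq:c}
|\hc-\pi(f)|\le\eps_R\bigl(1+|\hc|+q^2\sqrt V\bigr)+\int_{-R-1}^{R+1}|e|\,dx .
\end{equation}
If $M_n\to0$, the integral is $o_P(1)$ by \eqref{eq:L1}. Since $q^2\sqrt V=O_P(1)$ and $\eps_R\to0$ as $R\to\infty$, this proves (a).

\paragraph{Step 4.} In regime (b), fix $R$ with $\eps_R\le1/2$. By \eqref{eq:L1} and \eqref{eq:c}, $\hc=O_P(M_n)$. Integrating \eqref{eq:flux} from $x_+$ then gives $\sup_{[0,1]}|v|=O_P(M_n)$. Choose $r_n$ with $r_nq^{2/5}\to\infty$ and $r_nM_n\to0$, and apply \eqref{eq:point} to $[0,r_n]$. Its right side is $O_P(q^{-1}r_n^{-5/2})+o(1)=o_P(1)$. Also $w(x)v(x)=O_P(r_nM_n)=o_P(1)$. Hence $\D f(x)-(2+x^2)\hc\to0$ at a point $x\in[0,r_n]$. Since $\D f(0)=2f(0)+f''(0)$, this proves (b).

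\paragraph{Step 5.} The function $J$ is continuous, and $J(c)^7/c^2$ has a positive limit as $|c|\to\infty$. In regime (c), apply Proposition~\ref{prop:upper} to a minimiser of $J$, and Proposition~\ref{prop:lower} to $(\hp,\hc)$. This gives
\[
J(\hc)^7\le\min J^7+o_P(1)(1+\hc^2).
\]
So $\hc$ is tight and $J(\hc)\to\min J$, which proves (c).

Finally, suppose that in regime (b) or (c) the limit set does not contain $\pi(f)$. Since $q^2\sqrt V\to0$, inequality \eqref{eq:c} with a large $R$ shows that $\int_{-R-1}^{R+1}|e|\gtrsim1$ w.h.p. By Step~2, all but $o_P(1)$ of this integral comes from a set of length $O(q\delta)$. The Cauchy--Schwarz inequality gives $\pi(e^2)\gtrsim1/(q\delta)$, and $\Var(\hh)=\pi(e^2)-(\hc-\pi(f))^2$. \qed

\subsection{Auxiliary results}

\begin{Lem}\label{lem:window}
For every $h$ and $c$,
\[
\max_k|h(X_k)-\pi_n(h)|\le3n\sqrt{V_n(h)},\qquad V_n(h)\le n\max_k|h(X_k)-c|^2 .
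\]
\end{Lem}
\begin{proof}
Write $b=b_n$. Put $e_k=h(X_k)-\pi_n(h)$ for $0\le k<n$, and $e_k=0$ otherwise. With $S_t=e_{t-b+1}+\dots+e_t$ we have $V_n(h)=(nb)^{-1}\sum_tS_t^2$. Hence $V_n(h)\le bn^{-1}\sum_ke_k^2\le b\,\pi_n((h-c)^2)$. Moreover, $e_k=\sum_{0\le i\le k/b}(S_{k-ib}-S_{k-ib-1})$, and this sum has at most $2n/b$ terms. So $|e_k|\le2\sqrt{2n/b}\,\sqrt{nbV_n(h)}$.
\end{proof}

\begin{Lem}\label{lem:chain}
Assume \textup{(GE)}, with $U$ strongly convex. Put $\tau=\lceil2\log n/\log(1/\rho)\rceil$ and $n'=\lfloor(n-1)/\tau\rfloor$. The law of $(X_\tau,X_{2\tau},\dots,X_{n'\tau})$ is within $O(1/n)$ of $\pi^{\otimes n'}$ in total variation. Also $\max_{k<n}\|X_k\|\le\log n$ w.h.p.
\end{Lem}
\begin{proof}
We have $\sup_k\mathsf EW(X_k)\le\pi(W)+\varsigma W(x_0)$. Replacing the transitions $\mathsf P^\tau$ by $\pi$ one at a time therefore costs $O(n'\rho^\tau)$ in total. For the second claim,
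\[
\mathsf{Pr}\Bigl(\max_{k_0\le k<n}\|X_k\|>\log n\Bigr)\le n\,\pi(\|x\|>\log n)+C\rho^{k_0}.
\]
The first term tends to zero by strong convexity, and the first $k_0$ points are tight. Let $n\to\infty$ and then $k_0\to\infty$.
\end{proof}

The next proof uses a bounded test function, as is customary for elliptic equations with $L^1$ data \cite{BG}.

\begin{Lem}\label{lem:stab}
Assume \textup{(UF)} and fix $\xi$. There is $\eps_0>0$ such that every network with $\pi(|h_\varphi-\pi(f)|)\le\eps_0$ satisfies $\Leb\{x\in Q:\|\nabla\varphi\|>\eps_0\}>\eps_0$.
\end{Lem}
\begin{proof}
Otherwise there are networks $\varphi_i$ with $h_{\varphi_i}\to\pi(f)$ in $L^1(\pi)$ and $\nabla\varphi_i\to0$ in measure on $Q$. By the Poincar\'e inequality for $\pi$, there is $\varphi_*\in H^1(\pi)$ with
\[
\pi(\langle\nabla\varphi_*,\nabla\zeta\rangle)=-\pi\bigl((f-\pi(f))\zeta\bigr),\qquad\zeta\in H^1(\pi).
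\]
Let $u_i$ be $\varphi_i-\varphi_*$ minus a median of this difference. Integration by parts gives $\pi(\langle\nabla u_i,\nabla\zeta\rangle)=\pi((h_{\varphi_i}-\pi(f))\zeta)$. With $\zeta_i=\arctan u_i$ we get
\[
\pi(\|\nabla\zeta_i\|^2)\le\pi\bigl(\|\nabla u_i\|^2/(1+u_i^2)\bigr)\to0 .
\]
Since $\zeta_i$ has median zero, the Poincar\'e inequality shows that $u_i\to0$ in measure. The display then shows that $\nabla u_i\to0$ in measure. Hence $\nabla\varphi_*=0$ on $Q$. Taking $\zeta\in C_c^\infty(Q)$ gives $f=\pi(f)$ on $Q$, contrary to (UF).
\end{proof}

\begin{Lem}\label{lem:sample}
Let the $X_k$ be independent with law $\mathcal N(0,1)$, and fix $R\ge1$.
\begin{enumerate}
\item[\textup{(i)}] For each $\eps>0$ there is $C$ such that w.h.p.\ $|\pi_n(I)/\pi(I)-1|\le\eps$ for all intervals $I\subset[-R-1,R+1]$ with $|I|\ge C\log n/n$.
\item[\textup{(ii)}] There is $\delta=C_R\log n/n$ for which the following holds w.h.p. Let $I\subset[-R-1,R+1]$ be an interval with $\delta\le|I|\le1/(R+1)$. If $P$ is a cubic and a function $e$ satisfies $|e-P|\le\theta$ on $I$, then
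\[
\max_{0\le i\le3}|I|^i\sup_I|P^{(i)}|\le C\Bigl(\sqrt{\pi_n(e^2\one_I)/\pi(I)}+\theta\Bigr),
\]
where $C$ is absolute.
\end{enumerate}
\end{Lem}
\begin{proof}
Part (i) follows from Chernoff's bound and a union bound over the intervals with endpoints in $n^{-1}\mathbb Z$. For (ii), divide $I$ into seven equal parts. The function $\log\p$ varies by at most $1$ on $I$. So by (i) each part has empirical mass comparable to $\pi(I)$. In each odd-numbered part, choose the sample point where $|e|$ is smallest. Lagrange interpolation of $P$ at these four separated points gives the bound.
\end{proof}

\appendix

\section{A control variate that ignores the target}

The construction combines the iterated sawtooth of \cite{Telgarsky} with the idea behind Alberti's theorem \cite{Alberti}: a very small function can have prescribed derivatives outside a small set.

\begin{Prop}\label{prop:fake}
In the setting of Theorem~\ref{th:deep}, fix $c\in\R$. For large $n$ and any $n$ points of norm at most $\log n$, there is $\varphi\in\NN(L,q_n)$, not depending on $U$, such that $|h_\varphi-c|\le q_n^{-\ell/2}\log^Cn$ at all these points.
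\end{Prop}

\begin{proof}
We first allow large parameters. Put $R=\log n$ and $K=\lfloor\sqrt{q_n}/C_0\rfloor$, with $C_0$ a large constant. The function
\[
S(t)=\{\sigma(t)-3\sigma(t-1)+3\sigma(t-2)-\sigma(t-3)\}/6
\]
equals $0$ for $t\le0$ and $1$ for $t\ge3$. One layer of $O(K)$ units computes
\[
\Psi(y)=Ky-\sum_{i=1}^{K-1}S\bigl(n^2(Ky-i)\bigr).
\]
For $y\in[0,1)$, this equals the fractional part $\{Ky\}$ whenever $\{Ky\}>3n^{-2}$.

Let $y(x)=(x_1+R)/(4R)+\omega$. Call $\omega\in(0,1/2)$ bad if $\{K^iy(x)\}\le3n^{-2}$ for some $1\le i\le\ell$ and one of the given points $x$. The bad values have measure at most $3\ell/n$, so we can fix an $\omega$ that is not bad. Near each given point, the function $z(x)=4RK^{-\ell}\,\Psi^{\circ\ell}(y(x))$ then equals $x_1$ plus a constant, and $|z|\le4RK^{-\ell}$. Put $F=f-c$ and
\[
\varphi=Fz^2/2=\{(F+z)^3+(F-z)^3-2F^3\}/12 .
\]
At the given points, $\Delta\varphi=F+2z\,\partial_1f+z^2\Delta f/2$ and $\nabla\varphi=Fz\nabla x_1+z^2\nabla f/2$. Hence $|h_\varphi-c|\le K^{-\ell}R^C$ there. Computing $f$ and $z$ in parallel, we realise $\varphi$ with $\ell+1$ hidden layers and $O(K^2)$ parameters, each of modulus at most $n^3$.

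We now bring the parameters into $[-1,1]$. Put $j=3+\lceil\log_3(1/a)\rceil$. Start with $K$ units equal to $1$, sum them, and cube repeatedly. After $j$ layers this produces the constant $\mu=K^{3^{j-1}}\ge n^4$, while $x$ is copied alongside. Let $A=\mu^{4/3}\ge n^3$ and $\Lambda=\mu^2=A^{3/2}$. One more layer yields $\Lambda x$, by \eqref{eq:id}, and the constant $\Lambda=\sigma(\mu^{-1/3}\mu)$.

Replace each layer $u\mapsto\sigma(Wu-v)$ of the first network by
\[
(\Lambda u,\Lambda)\mapsto\Bigl(\sigma\bigl(A^{-1}W\Lambda u-A^{-1}v\Lambda\bigr),\ \sigma(A^{-1}\Lambda)\Bigr)=\bigl(\Lambda\sigma(Wu-v),\ \Lambda\bigr),
\]
and divide the output weights by $\Lambda$. The new network computes the same $\varphi$, with $j+\ell+2\le L$ hidden layers and parameters in $[-1,1]$. Any remaining layers are used to copy the input. The number of non-zero parameters is $O(K^2)$, which is at most $q_n$ if $C_0$ is large.
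\end{proof}

\section{Approximation with shallow networks}

This appendix uses the setting of Theorem~\ref{th:phase}, with $q=q_n$. Optimising a knot density by H\"older's inequality is classical for free-knot splines \cite{BS}. Here we must also handle a mean constraint on each polynomial piece, and knots that coalesce between sample points.

Let $\mathcal P$ be the space of polynomials of degree at most $3$ with mean zero under $\pi$, equipped with any norm. The map $v\mapsto v'-xv$ is a bijection from the quadratics onto $\mathcal P$. Between its knots, the control variate of a shallow network therefore coincides with an element of $\mathcal P$. We use two identities:
\begin{gather}
\int(t-x)^3\,\pi(dt)=-w(x),\label{eq:mean}\\
g_{(\cdot-x-Hu_1)^3}(x+Hu)=6H\phi(u;u_1),\qquad \phi(u;u_1)=u-u_1-\tfrac H2(x+Hu)(u-u_1)^2 .\label{eq:phi}
\end{gather}
Define the constant
\begin{equation}\label{eq:gamma}
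\gamma=\inf\ (k+3)^6\int_0^1\bigl(u^3+\alpha u^2+l(u)\bigr)^2du .
\end{equation}
The infimum is over $k\ge0$, $\alpha\in\R$ and continuous piecewise linear functions $l$ with $k$ knots. A monic cubic has square integral at least $|I|^7/2800$ on an interval $I$, so $\gamma\ge1/2800$. The value of $\gamma$ is not needed.

\begin{Prop}\label{prop:upper}
\textup{(i)} For large $q$ there is $\varphi\in\SN(q,q)$ with $\Var(h_\varphi)\lesssim q^{-4}$.

\textup{(ii)} Let $c\in\R$. Suppose either that $M_n/q^{2/5}\to\infty$, or that $c=m(0)$ and $M_n\to\infty$. Then
\[
q^6\inf_{\varphi\in\SN(q,B_n)}\pi_n\bigl((h_\varphi-c)^2\bigr)\le\gamma J(c)^7+o_P(1).
\]
\end{Prop}

\begin{proof}
Write $\langle x\rangle=1+|x|$.

(i) The function $v_*(x)=\p(x)^{-1}\int_{-\infty}^x(f-\pi(f))\p\,dt$ solves $v_*'-xv_*=f-\pi(f)$. It grows at most polynomially, as do its first three derivatives. For $|j|\le\log q$, divide $[j,j+1]$ into $\lceil q/(10+10j^2)\rceil$ equal cells. Let $l$ be the linear interpolant of $v_*'$ on this mesh, extended by constants. Define $\varphi$ by $\varphi''=l$ and $\varphi'(0)=v_*(0)$.

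Then $|h_\varphi-\pi(f)|$ is $O(q^{-2}\langle x\rangle^D)$ on the meshed interval and $O(\langle x\rangle^D)$ outside it. This gives the variance bound. The function $\varphi$ is a quadratic plus one unit per mesh point, and the quadratic needs six units, up to an additive constant. So there are fewer than $q$ units, and $\sum|a_i|\le\log^Cq\le q$.

(ii) For $x\ne0$ put $G_x(t)=T_x(t)-c-\kappa_c(x)(t-x)^3$. By \eqref{eq:mean}, $G_x\in\mathcal P$. For $|t-x|\le1$ we have
\[
f(t)-c-G_x(t)=\kappa_c(x)(t-x)^3+O\bigl(\langle x\rangle^D|t-x|^4\bigr).
\]
Moreover,
\begin{equation}\label{eq:G}
|\kappa_c(x)|+\|G_x\|\lesssim|x|^{-1}+\langle x\rangle^D,\qquad \|\partial_xG_x\|\lesssim x^{-2}+\langle x\rangle^D .
\end{equation}
If $c=m(0)$, the singular terms in \eqref{eq:G} are absent, because $m'=-wf^{(4)}/6$.

\emph{Step 1: a piecewise polynomial.} Fix a small $r>0$ with $1/r$ an integer, and put $x_q=rq^{-2/5}$. We divide the line into blocks and define a deterministic function $g$ with pieces in $\mathcal P$. We call $f-c-g$ the residual. In the first three regions below, the constants do not depend on $r$ once $q$ is large.

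The interval $[-x_q,x_q]$ is one block. Solve $v'-xv=f-c$ with $v(0)=0$, and replace $v'$ by its linear interpolant on $\lceil rq\rceil$ equal cells, as in (i). The cells have length of order $q^{-7/5}$. The residual is $O(q^{-14/5})$, and its square integral is $O(rq^{-6})$. The pieces are bounded in $\mathcal P$, and the units at the knots have $\sum|a_i|=O(1)$.

On $x_q\le|x|\le r$, use $O(\sqrt r\,q)$ blocks with lengths of order $\sqrt{|x|}/q$. On the block with left endpoint $x$, take $g=G_x$. By \eqref{eq:G} the residual is $O(q^{-3})$, so its square integral is $O(rq^{-6})$.

For $1/r\le j\le\log q$, divide $\pm[j,j+1]$ into $\lceil q/j^2\rceil$ equal blocks, and again take $g=G_x$. This uses $O(rq)$ blocks, and the residual is $O(q^{-3}\langle x\rangle^D)$. Further out, take $g=0$. Together these parts have square integral $O(rq^{-6})$ under $\pi$.

It remains to treat $\mathsf K=\{r\le|x|\le1/r\}$. Choose a function $E(u)=u^3+\alpha u^2+l(u)$ with $k$ knots that attains \eqref{eq:gamma} to within $r$. Put $\vartheta=(\kappa_c^2\p)^{1/7}+r^2$ and $q'=(1-C\sqrt r)q$. Divide $\mathsf K$ into $(1+o(1))q'/(k+3)$ blocks of asymptotically equal mass under $\vartheta\,dx$. Let $E_1$ be the first cubic piece of $E$. On a block $[x,x+H]$, start from the polynomial
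\[
T_x(t)-c-\kappa_c(x)H^3E_1\bigl((t-x)/H\bigr)-\theta(t-x)^3 .
\]
By \eqref{eq:mean}, it lies in $\mathcal P$ for some $\theta=O(H)$. At each knot of $E$, reproduce the change of slope by one unit with coefficient $O(H^2)$, using \eqref{eq:phi}. The residual at $x+Hu$ is then $H^3\{\kappa_c(x)E(u)+O(H)\}$, and every piece is within $O(H)$ of $G_x$. The square integral over $\mathsf K$ under $\pi$ is at most
\[
(1+o(1))\int_0^1E^2\,du\sum_{\text{blocks}}\{H\vartheta(x)\}^7\le(1+o(1))(\gamma+r)\{J(c)+2r\}^7(q')^{-6}.
\]

\emph{Step 2: hiding the jumps.} Put $\Delta=n^{-3/4}$. Since $q\le\sqrt n$, we have $\Delta=o(q^{-7/5})$, so $\Delta$ is negligible compared with the length of every piece. For each block boundary $z$, let $\delta_z=c_0\langle z\rangle^{D+2}\log n/n$, with $D$ from \eqref{eq:G}. For small $c_0$, the zone $[z,z+\Delta]$ contains at least $n^{1/5}$ disjoint intervals of length $\delta_z$, each of mass at most $\log n/(10n)$. Each of them is free of sample points with probability at least $n^{-1/9}$. Multinomial counts are negatively associated \cite{JP}, so all of them are occupied with probability at most $\exp(-n^{1/5-1/9})$. Hence w.h.p.\ every zone contains an empty interval.

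Put three equally spaced knots across this interval. Suitable multiples of the three units $\sigma(\cdot-t_i)$ change the control variate to the right of the interval by the jump $[g]_z\in\mathcal P$. Their coefficients satisfy $\sum|a_i|\lesssim\langle z\rangle^2\|[g]_z\|\delta_z^{-2}$. Starting from zero on the far left, we obtain a network. It has at most $q$ units if the constant in $q'$ is large enough. With constants that now depend on $r$, its weight norm is at most
\[
C\frac{n^2}{\log^2n}\Bigl(1+\|G_{x_q}\|+\|G_{-x_q}\|+\int_{|x|\ge x_q}\|\partial_xG_x\|\,\langle x\rangle^{-2D-2}dx\Bigr).
\]
By \eqref{eq:G}, the bracket is $O(q^{2/5})$ in general and $O(1)$ if $c=m(0)$. So the network belongs to $\SN(q,B_n)$ for large $n$.

\emph{Step 3: the empirical error.} At a sample point, the control variate of this network equals $g$, except that in a zone it may equal the continuation of the piece on the left. The residuals of these continuations are $O(q^{-14/5}\langle x\rangle^D)$, apart from the leftmost zone, whose contribution is negligible. Their total square integral under $\pi$ is $O(q\Delta q^{-28/5})+o(q^{-6})=o(q^{-6})$.

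By Markov's inequality, the zones and the complement of $\mathsf K$ contribute at most $\sqrt r\,q^{-6}$ to the empirical error, with probability $1-O(\sqrt r)$. On $\mathsf K$ the residual is $O(q^{-3})$. By Chebyshev's inequality, its empirical and true square integrals there differ by $o_P(q^{-6})$. Let $n\to\infty$ and then $r\to0$.
\end{proof}

\begin{Prop}\label{prop:lower}
Uniformly in $\varphi\in\SN(q,\infty)$ and $c\in\R$,
\[
q^6\,\pi_n\bigl((h_\varphi-c)^2\bigr)\ge\gamma J(c)^7-o_P(1)(1+c^2).
\]
\end{Prop}

\begin{proof}
We use H\"older's inequality in the form
\begin{equation}\label{eq:holder}
\sum_ia_i^7b_i^{-6}\ge\Bigl(\sum_ia_i\Bigr)^7\Bigl(\sum_ib_i\Bigr)^{-6},\qquad a_i\ge0,\ b_i>0 .
\end{equation}
Fix $r\in(0,1)$ and positive integers $A$ and $k_0$. Tile $\mathsf K=\{r\le|x|\le1/r\}$ by blocks $I=[x,x+H)$ with $H\sim A/q$. Rescale each block to $[0,1)$, and divide its empirical measure by $H\p(x)$. By Lemma~\ref{lem:sample}(i), there are events of probability tending to one on which these measures converge weakly to Lebesgue measure, uniformly over the blocks. We work on these events.

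Put $\nu=1+|c|$. We claim that, uniformly in $\varphi$, in $c$ and in the blocks containing $k\le k_0$ knots,
\begin{equation}\label{eq:block}
\pi_n\bigl((h_\varphi-c)^2\one_I\bigr)\ge H^7\p(x)\bigl\{\gamma\,\kappa_c(x)^2(k+3)^{-6}-o(1)\nu^2\bigr\}.
\end{equation}
Suppose that \eqref{eq:block} fails along a sequence, with a fixed $\eps>0$ in place of $o(1)$. Pass to a subsequence along which $k$ is constant, the rescaled knots converge in $[0,1]$, and $\kappa_c(x)/\nu\to\kappa$. Put
\[
E(u)=\nu^{-1}H^{-3}(T_x-c-g_\varphi)(x+Hu).
\]
This differs from $\nu^{-1}H^{-3}(h_\varphi-c)(x+Hu)$ by $O(H)$. So its rescaled empirical square integral is at most $\gamma\kappa^2(k+3)^{-6}-\eps+o(1)$.

The limits of the knots divide $(0,1)$ into open intervals. On compact subsets of each interval, $E$ is eventually a cubic $P$. The coefficients of $P$ are bounded, and we may assume that they converge. Call the limiting piecewise cubic $E_\infty$. The pieces of $g_\varphi$ lie in $\mathcal P$, so
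\[
\nu H^3\int P\bigl((t-x)/H\bigr)\,\pi(dt)=m(x)-c .
\]
By \eqref{eq:mean}, the leading coefficient of $P$ is $\kappa_c(x)/\nu+O(H)$. Thus every piece of $E_\infty$ has leading coefficient $\kappa$.

Consider an interior limit point $u_*$ of the knots. If it attracts one knot $u_1$, the adjacent cubics differ by a multiple of $\phi(\cdot;u_1)$, by \eqref{eq:phi}. In the limit they differ by a multiple of $u-u_*$. If it attracts two knots $u_1,u_2$, the difference lies in the span of $\phi(\cdot;u_1)$ and the divided difference of $\phi$ at $u_1,u_2$. These converge to $u-u_*$ and $-1$, so the limiting difference is affine.

Now cut $[0,1]$ at the interior points that attract three or more knots. Let the resulting intervals have lengths $\lambda_i$, and let their interiors attract $k_i$ knots. Then $\sum_i(k_i+3)\le k+3$. On the $i$th interval, $E_\infty=\kappa u^3+\alpha_iu^2+l_i(u)$. Here $l_i$ is piecewise linear, and it jumps only at points that attract two knots. Replacing each jump by a steep ramp shows that $l_i$ is an $L^2$ limit of continuous piecewise linear functions with $k_i$ knots. By \eqref{eq:gamma}, scaling and \eqref{eq:holder},
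\[
\int_0^1E_\infty^2\,du\ge\gamma\kappa^2\sum_i\lambda_i^7(k_i+3)^{-6}\ge\gamma\kappa^2(k+3)^{-6}.
\]
The left side is at most the lower limit of the empirical square integrals of $E$. This contradiction proves \eqref{eq:block}.

Sum \eqref{eq:block} over the blocks with at most $k_0$ knots, and apply \eqref{eq:holder} with $a_i=H(\kappa_c^2\p)^{1/7}(x)$ and $b_i=k+3$. We have $\sum b_i\le q(1+3|\mathsf K|/A+o(1))$. The omitted blocks have total length at most $(A+o(1))/k_0$. The functions $|\kappa_c/\nu|^{2/7}\p^{1/7}$, $c\in\R$, are bounded and equicontinuous on $\mathsf K$, and have a common integrable majorant on $\R$. The proposition follows on letting $n\to\infty$, $k_0\to\infty$, $A\to\infty$ and $r\to0$, in this order.
\end{proof}

\end{document}
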